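\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\inner}[1]{\langle #1\rangle}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof that Tail-Averaging Beats SGD Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\"ucke, Neu and Rosasco bounded the excess risk of least squares stochastic gradient
descent (SGD) with multiple passes, minibatches and tail averaging, and deduced optimal rates
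at every level of smoothness. We give a self-contained proof of their theorem in about two
pages. It rests on one linear recursion and on second moments, and uses no concentration
inequality or perturbation expansion. The resulting bound is explicit, holds for every sample
size and has no remainder terms.
\end{abstract}

\section{Introduction}

In practice, stochastic gradient descent (SGD) revisits its data, works on minibatches and
averages its iterates. For least squares, the statistical effect of these choices is well
understood. Averaging goes back at least to \cite{PJ92}, and was analyzed for one pass with a
constant step-size in \cite{BM13,DB16}. Tail averaging and minibatching were treated in
\cite{JKKNS18}, for one pass in finite dimensions. Multiple passes are harder, because the
iterate depends on the points used to update it. They were studied with minibatches in
\cite{LR17} and with uniform averaging in \cite{PRB18}. M\"ucke, Neu and Rosasco \cite{MNR19}
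combined all three ingredients. They showed that tail averaging avoids \emph{saturation}: its
rate keeps improving with the regularity of the solution. Their results were later extended to
Hilbert scales \cite{MR20} and to distribution regression \cite{M20}. Other analyses of
multipass SGD concern the interpolation regime \cite{ZWBGK22} or Gaussian designs
\cite{CZZ26}. Short proofs are available for one-pass SGD \cite{JKKNPS17,MMOWPK25} and for
well-specified ridge regression \cite{MoRo22}, but we know of none for the theorem of
\cite{MNR19}.

This paper gives such a proof. Following \cite{LR17}, we compare SGD with gradient descent (GD)
on the population risk, step by step. Two observations then shorten the analysis. First,
averaging damps all perturbations of a GD recursion uniformly, whenever they occur. The
triangle inequality therefore suffices for the sampling error, and the regularity of the
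solution enters only through a deterministic term. Second, the empirical covariance dominates a
fixed fraction of the covariance of each third of the sample. This lets us bound a product of
dependent quantities by products of independent ones, so that variances can replace tail
bounds.

Section~\ref{sec:setting} fixes the problem and the algorithm. Section~\ref{sec:appetizer}
contains the deterministic calculations. Section~\ref{sec:main} states the results and compares
the argument with earlier ones. The appendices complete the proof.

\section{Least Squares and Multipass SGD}\label{sec:setting}

We work in the setting of \cite{MNR19}, which we now recall.

\subsection{The learning problem}

Let $\cH$ be a real separable Hilbert space and $(X,Y)$ a random element of
$\cH\times\mathbb{R}$.

\begin{assumption}\label{ass:bounded}
There are $\kappa,M>0$ such that $\|X\|\le\kappa$ and $|Y|\le M$ with probability one.
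\end{assumption}

Put $\Sigma=\E[X\otimes X]$ and $h=\E[YX]$. As in \cite{MNR19}, the risk
$\cL(w)=\E(Y-\inner{w,X})^2$ is taken to have a minimizer $w_*\in\cH$. Then
\[
\Sigma w_*=h,\qquad \cL(w)-\cL(w_*)=\|\Sigma^{1/2}(w-w_*)\|^2 .
\]
The regression function need not be linear. We observe independent copies
$(x_1,y_1),\dots,(x_n,y_n)$ of $(X,Y)$ and write
\[
\hS=\frac1n\sum_{i=1}^n x_i\otimes x_i,\qquad \hat h=\frac1n\sum_{i=1}^n y_ix_i .
\]
Both $\Sigma$ and $\hS$ are positive trace class operators with spectrum in $[0,\kappa^2]$.

\subsection{The stochastic gradient iteration}

Fix a minibatch size $b\ge1$ and a step-size $\gamma>0$ with $\gamma\kappa^2\le1/2$. Let
$j_1,j_2,\dots$ be uniform on $\{1,\dots,n\}$, independent of each other and of the data.
Starting from $w_0=0$, multipass SGD computes
\[
w_{t+1}=w_t+\frac{\gamma}{b}\sum_{i=bt+1}^{b(t+1)}
\bigl(y_{j_i}-\inner{w_t,x_{j_i}}\bigr)x_{j_i}.
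\]
Given $0\le S<T$, its output is the average over a tail of length $L=T-S$,
\[
\bar w_L=\frac1L\sum_{t=S+1}^{T}w_t .
\]
We use the same notation for the tail average of any sequence, and set throughout
\[
\lambda=\frac{1}{\gamma L},\qquad \tau=\frac TL\ge1 .
\]

\section{An appetizer: Averaging a Perturbed Gradient Descent}\label{sec:appetizer}

The calculations in this section use one property of geometric series. If $P$ is a set of at
most $m$ nonnegative integers, then
\begin{equation}\label{eq:geom}
0\le\gamma\sum_{k\in P}(1-\gamma s)^k\le\min\{\gamma m,\,1/s\},\qquad s\in[0,\kappa^2],
\end{equation}
with $1/0=\infty$. Indeed, each power lies in $[0,1]$ and the full series sums to
$1/(\gamma s)$.

Consider first population GD, defined by $u_0=0$ and $u_{t+1}=u_t+\gamma(h-\Sigma u_t)$. Since
$h=\Sigma w_*$, we have $u_t=(I-(I-\gamma\Sigma)^t)w_*$. Hence
\begin{equation}\label{eq:pop}
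\|u_t\|\le\|w_*\|,\qquad w_*-\bar u_L=R_L(\Sigma)w_*,\qquad
R_L(s)=\frac1L\sum_{t=S+1}^T(1-\gamma s)^t .
\end{equation}
The excess risk of $\bar u_L$ is the \emph{approximation error}
$\cA(L)=\|\Sigma^{1/2}R_L(\Sigma)w_*\|^2$.

\subsection{The response to perturbations}

Now let $0\preceq H\preceq\kappa^2I$, let $z_0,z_1,\dots$ be arbitrary vectors, and consider
\begin{equation}\label{eq:rec}
e_0=0,\qquad e_{t+1}=(I-\gamma H)e_t+\gamma z_t .
\end{equation}
Then $e_k=\gamma\sum_{t<k}(I-\gamma H)^{k-1-t}z_t$. Averaging over $k$ and exchanging the sums
gives
\begin{equation}\label{eq:avg}
\bar e_L=\frac1L\sum_{t=0}^{T-1}F_t(H)z_t,\qquad
F_t(s)=\gamma\sum_{k=\max\{S,t\}+1}^{T}(1-\gamma s)^{k-1-t}.
\end{equation}
Call a polynomial $F$ a \emph{filter} if
\[
0\le F(s)\le\min\{1/\lambda,\,1/s\}\qquad\text{for all }s\in[0,\kappa^2].
\]
The sum defining $F_t$ has at most $L$ terms, so by \eqref{eq:geom} \emph{every $F_t$ is a
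filter}.

This is how averaging helps the analysis. In $H\bar e_L$, the operators acting on the $z_t$
have norm at most $1/L$, and these norms add up to at most $\tau$. For the last iterate $He_T$,
the corresponding bounds are $1/(T-t)$, and their sum grows like $\log T$.

\section{Main Results and Discussion}\label{sec:main}

The bound is expressed through the effective dimension
\[
\cN=\cN(1/\gamma L)=\Tr\bigl[(\Sigma+\lambda)^{-1}\Sigma\bigr]
\]
and the three numbers
\[
\sigma=M+\kappa\|w_*\|,\qquad \theta=\frac{\kappa^2\gamma L\,\cN}{n},\qquad c=10+5\theta .
\]

\begin{theo}\label{theo:main}
Suppose that Assumption~\ref{ass:bounded} holds and $\gamma\kappa^2\le1/2$. For all $n,b\ge1$
and $1\le L\le T$,
\begin{equation}\label{eq:main}
\E\|\Sigma^{1/2}(\bar w_L-w_*)\|^2\le
2\cA(L)+24\,(c\tau)^2\,\frac{\sigma^2\cN}{n}+12\,(c\tau)^3\,\frac{\sigma^2\cN}{bL}.
\end{equation}
In particular, let $S\le\frac{K-1}{K+1}T$ and $n\ge c_0\,\gamma L\,\cN(1/\gamma L)$ for some
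$K\ge1$ and $c_0>0$. Then, for every $\alpha\in(0,1]$,
\begin{equation}\label{eq:MNR}
\E\|\Sigma^{1/2}(\bar w_L-w_*)\|^2\lesssim
\|\Sigma^{1/2}R_L(\Sigma)w_*\|^2+\frac{\cN(1/\gamma L)}{n}
+\frac{\gamma\Tr[\Sigma^\alpha]}{b(\gamma L)^{1-\alpha}},
\end{equation}
with a constant depending only on $\kappa,M,\|w_*\|,K$ and $c_0$.
\end{theo}

Inequality \eqref{eq:MNR} is Theorem~1 of \cite{MNR19}, where the condition on $S$ is a
standing assumption. To turn it into a rate, we add the usual source and capacity conditions.

\begin{assumption}\label{ass:source}
There are $r\ge0$ and $v_*\in\cH$ with $\|v_*\|\le R$ such that $w_*=\Sigma^rv_*$.
\end{assumption}

\begin{assumption}\label{ass:cap}
There are $\nu\in(0,1]$ and $C_\nu<\infty$ such that
$\cN(1/\gamma L)\le C_\nu(\gamma L)^\nu$.
\end{assumption}

\begin{cor}\label{cor:rates}
Let Assumptions~\ref{ass:bounded}--\ref{ass:cap} hold, with $\gamma\kappa^2\le1/2$ and
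$S\le\frac{K-1}{K+1}T$. If $r>1/2$, suppose also that $T\le(K+1)S$. Whenever
$\gamma L\simeq n^{\frac1{2r+1+\nu}}$ and $bL\gtrsim n$, we have
\[
\E\|\Sigma^{1/2}(\bar w_L-w_*)\|^2\lesssim n^{-\frac{2r+1}{2r+1+\nu}} .
\]
This covers the three choices in \cite[Corollary~1]{MNR19}:
\begin{itemize}
\item[(a)] $b\simeq1$, \ $L\simeq n$, \ $\gamma\simeq n^{-\frac{2r+\nu}{2r+1+\nu}}$;
\item[(b)] $b\simeq n^{\frac{2r+\nu}{2r+1+\nu}}$, \ $L\simeq n^{\frac1{2r+1+\nu}}$, \
$\gamma\simeq1$;
\item[(c)] $b\simeq n$, \ $L\simeq n^{\frac1{2r+1+\nu}}$, \ $\gamma\simeq1$.
\end{itemize}
\end{cor}

This rate is minimax optimal \cite{CDV07,BlM18}. Both results are proved in
Appendix~\ref{app:final}. We close with a comparison to earlier work.

\paragraph{Strength of the bound:}
Theorem~\ref{theo:main} needs no hypothesis beyond those of \cite{MNR19}, whose constants also
depend on $\|w_*\|$ and $K$. It implies the detailed form of the result
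\cite[Theorem~3]{MNR19} as well, see Remark~\ref{rem:long}. The last term of \eqref{eq:main}
involves $\cN$ in place of $\Tr[\Sigma^\alpha]$. Thus Corollary~\ref{cor:rates} does not need
$\Tr[\Sigma^\nu]<\infty$, which the choice $\alpha=\nu$ in \eqref{eq:MNR} would require and
which fails for the eigenvalues $i^{-1/\nu}$. We have not optimized the numerical constants or
the powers of $c$ and $\tau$.

\paragraph{Comparison to the original proof:}
Three parts of the argument in \cite{MNR19} are no longer needed.
\begin{enumerate}
\item That proof bounds a stochastic approximation error involving $R_L(\hS)$. It treats
$r\le1/2$ and $r>1/2$ separately, and the second case uses a perturbation inequality for
operator powers. No such term arises in our decomposition \eqref{eq:dec}, and $r$ does not
appear in the proof of Theorem~\ref{theo:main}.
\item It imports Bernstein-type bounds for $\hS$, for the sampling error and for the norms of
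the GD iterates. It then integrates tails, takes a union bound over time and estimates the
iterates separately on the bad events. Here the only estimate over the sample is
Lemma~\ref{lem:blocks}, which is a variance computation.
\item It handles the SGD noise by the perturbation expansion of \cite{AMP00}, as developed in
\cite{BM13,DB16,PRB18}. This involves an infinite family of auxiliary recursions and a
remainder estimate. We use one induction, in Lemma~\ref{lem:noise}.
\end{enumerate}

\paragraph{Origin of the ingredients:}
The split into approximation error, sample variance and computational variance, and the
recursion along the population trajectory, follow \cite{LR17}. That paper studies the last
iterate, and its bounds carry logarithmic factors. Spectral filters are classical
\cite{EHN96}, and the bound on $\cA(L)$ is from \cite{MNR19}. Comparing $\Sigma+\lambda$ with
$\hS+\lambda$ through $(\Sigma+\lambda)^{-1/2}(\Sigma-\hS)$ is standard, see
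\cite{CDV07,GLZ17}. The bound on the covariance of the iterates in Lemma~\ref{lem:noise} adapts
an argument for one-pass SGD \cite{JKKNPS17,GKKN19}. The aim of avoiding concentration is
shared with \cite{MoRo22}, which uses exchangeability and the Sherman--Morrison formula.
Splitting a sample into blocks is an old device, but we have not seen it used as in
Lemma~\ref{lem:blocks}. The proofs below invoke no result from these works.

\newpage
\appendix

\section{Analysis}\label{app:analysis}

Write $\hE$ for expectation given the data. For fixed parameters all random variables below are
bounded, so all expectations exist. Define the sampling error $\eta(w)$ and the minibatch noise
$\xi_t$ by
\begin{equation}\label{eq:noises}
\eta(w)=(\hat h-\hS w)-(h-\Sigma w),\qquad
w_{t+1}=(I-\gamma\hS)w_t+\gamma\hat h+\gamma\xi_t .
\end{equation}
Given the data and $j_1,\dots,j_{bt}$, the vector $\xi_t$ has mean zero. Under $\hE$ it is
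therefore centered, and uncorrelated with $w_t$ and with $\xi_0,\dots,\xi_{t-1}$.

The difference $e_t=w_t-u_t$ satisfies \eqref{eq:rec} with $H=\hS$ and $z_t=\eta(u_t)+\xi_t$.
By \eqref{eq:pop} and \eqref{eq:avg},
\begin{equation}\label{eq:dec}
\bar w_L-w_*=-R_L(\Sigma)w_*
+\underbrace{\frac1L\sum_{t=0}^{T-1}F_t(\hS)\,\eta(u_t)}_{V}
+\underbrace{\frac1L\sum_{t=0}^{T-1}F_t(\hS)\,\xi_t}_{W}.
\end{equation}
Since $V$ depends only on the data and $\hE W=0$,
\begin{equation}\label{eq:risk}
\E\|\Sigma^{1/2}(\bar w_L-w_*)\|^2\le2\cA(L)+2\,\E\|\Sigma^{1/2}V\|^2+\E\|\Sigma^{1/2}W\|^2 .
\end{equation}
It remains to bound the last two terms, the sample variance and the SGD variance.

\section{Spectral Filtering Properties}

Put $\Sigma_\lambda=\Sigma+\lambda$, $\hS_\lambda=\hS+\lambda$ and
$\|z\|_\lambda=\|\Sigma_\lambda^{-1/2}z\|$, so that $\E\|X\|_\lambda^2=\cN$. Let $\rho$ be the
smallest number, depending on the data, such that
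\[
\Sigma_\lambda\preceq\rho\,\hS_\lambda,\qquad\text{equivalently}\qquad
\hS_\lambda^{-1}\preceq\rho\,\Sigma_\lambda^{-1}.
\]

\begin{lemma}[Filters]\label{lem:filter}
Let $F$ be a filter, $G=F(\hS)$ and $z\in\cH$. Then
\[
\text{\rm(i)}\ \ \|\Sigma^{1/2}Gz\|\le2\rho\|z\|_\lambda,\qquad
\text{\rm(ii)}\ \ \|Gz\|^2\le\frac{2\rho}{\lambda}\|z\|_\lambda^2,\qquad
\text{\rm(iii)}\ \ \Tr[\Sigma G\hS G]\le2\rho\,\cN .
\]
\end{lemma}

\begin{proof}
Since $0\le(s+\lambda)F(s)\le2$, we have
$0\preceq G\preceq2\hS_\lambda^{-1}\preceq2\rho\Sigma_\lambda^{-1}$. Thus
$\|\Sigma_\lambda^{1/2}G\Sigma_\lambda^{1/2}\|\le2\rho$, which gives (i) because
$\Sigma\preceq\Sigma_\lambda$. Claims (ii) and (iii) follow from the same bound on $G$, together
with $G^2\preceq G/\lambda$ and $G\hS G\preceq G$.
\end{proof}

\section{Bounding the Sample Variance}

By Lemma~\ref{lem:filter}(i), we need the expectation of
$\rho\cdot\rho\cdot\|\eta(w)\|_\lambda^2$. We assign a different third of the sample to each of
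the three factors. The split is made only in the analysis.

\begin{lemma}[Three blocks]\label{lem:blocks}
We have $\E\rho\le c$. Moreover, for every deterministic $w$ with $\|w\|\le\|w_*\|$,
\[
\E\bigl[\rho^2\|\eta(w)\|_\lambda^2\bigr]\le3c^2\,\frac{\sigma^2\cN}{n}.
\]
\end{lemma}

\begin{proof}
Partition $\{1,\dots,n\}$ into blocks $J_1,J_2,J_3$ whose sizes differ by at most one. We first
find variables $\rho_k$, depending only on the data in $J_k$, such that
\begin{equation}\label{eq:rhok}
\rho\le\rho_k,\qquad\E\rho_k\le c\qquad(k=1,2,3).
\end{equation}
If $n\le2$, take $\rho_k=c$. Indeed, $s=\|\Sigma\|$ satisfies
$s\le\lambda+s^2/(s+\lambda)\le\lambda+\kappa^2\cN$, so $\rho\le1+s/\lambda\le2+n\theta\le c$.

If $n\ge3$, then $|J_k|\ge n/5$. Hence $\hS^{(k)}=|J_k|^{-1}\sum_{i\in J_k}x_i\otimes x_i$
satisfies $\hS^{(k)}\preceq5\hS$. Let $D_k$ be the Hilbert--Schmidt norm of
$\Sigma_\lambda^{-1/2}(\Sigma-\hS^{(k)})$. This operator is a mean of independent centered
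terms, so
\[
\E D_k^2\le\frac{\E\bigl[\|X\|_\lambda^2\|X\|^2\bigr]}{|J_k|}
\le\frac{5\kappa^2\cN}{n}=5\lambda\theta .
\]
For every $z\in\cH$,
\[
\inner{z,(\Sigma-\hS^{(k)})z}\le D_k\|\Sigma_\lambda^{1/2}z\|\,\|z\|
\le\tfrac12\inner{z,\Sigma_\lambda z}+\tfrac12D_k^2\|z\|^2 .
\]
Rearranging gives
$\Sigma_\lambda\preceq2(\hS^{(k)}+\lambda)+D_k^2I\preceq(10+D_k^2/\lambda)\,\hS_\lambda$. So
\eqref{eq:rhok} holds with $\rho_k=10+D_k^2/\lambda$. In particular $\E\rho\le c$.

Next, $\eta(w)$ is the centered sum of the vectors $\frac1n(y_i-\inner{w,x_i})x_i$. Group its
terms by block, as $\eta(w)=\eta_1+\eta_2+\eta_3$. Since $|Y-\inner{w,X}|\le\sigma$, we have
$\E\|\eta_k\|_\lambda^2\le|J_k|\sigma^2\cN/n^2$. By \eqref{eq:rhok},
\[
\rho^2\|\eta(w)\|_\lambda^2\le3\bigl(\rho_2\rho_3\|\eta_1\|_\lambda^2
+\rho_1\rho_3\|\eta_2\|_\lambda^2+\rho_1\rho_2\|\eta_3\|_\lambda^2\bigr).
\]
Each product has three independent factors. Taking expectations proves the claim.
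\end{proof}

The $u_t$ are deterministic and $\|u_t\|\le\|w_*\|$. The Cauchy--Schwarz inequality and
Lemmas~\ref{lem:filter}(i) and~\ref{lem:blocks} therefore give
\begin{equation}\label{eq:V}
\E\|\Sigma^{1/2}V\|^2\le\frac{T}{L^2}\sum_{t=0}^{T-1}
4\,\E\bigl[\rho^2\|\eta(u_t)\|_\lambda^2\bigr]\le12\,(c\tau)^2\,\frac{\sigma^2\cN}{n}.
\end{equation}

\section{Bounding the SGD Variance}

Let $v_t=\hE w_t$ and $B=M+\kappa\max_{t\le T}\|v_t\|$. Both depend only on the data.

\begin{lemma}[Minibatch noise]\label{lem:noise}
For $0\le t<T$ we have $\hE[\xi_t\otimes\xi_t]\preceq(2B^2/b)\,\hS$. Moreover,
$\E[\rho B^2]\le3c^3\tau^2\sigma^2$.
\end{lemma}

\begin{proof}
Let $C_t=\hE[(w_t-v_t)\otimes(w_t-v_t)]$. We prove the first claim by induction, together with
$C_t\preceq(2\gamma B^2/b)I$. The latter holds for $C_0=0$. If it holds at time $t$, then
$2\gamma\kappa^2\le1$ gives, for every $i$,
\[
\hE(y_i-\inner{w_t,x_i})^2=(y_i-\inner{v_t,x_i})^2+\inner{x_i,C_tx_i}\le2B^2 .
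\]
Given the data and $w_t$, the vector $\xi_t$ is the centered mean of $b$ independent copies of
$(y_j-\inner{w_t,x_j})x_j$, with $j$ uniform. Bounding a covariance by a second moment, we get
\[
\hE[\xi_t\otimes\xi_t]\preceq\frac1{bn}\sum_{i=1}^n
\hE(y_i-\inner{w_t,x_i})^2\;x_i\otimes x_i\preceq\frac{2B^2}{b}\,\hS .
\]
As $\xi_t$ and $w_t$ are uncorrelated, \eqref{eq:noises} yields
\[
C_{t+1}=(I-\gamma\hS)C_t(I-\gamma\hS)+\gamma^2\,\hE[\xi_t\otimes\xi_t]
\preceq\frac{2\gamma B^2}{b}\bigl((I-\gamma\hS)^2+\gamma\hS\bigr)
\preceq\frac{2\gamma B^2}{b}\,I ,
\]
which completes the induction.

For the second claim, applying $\hE$ to \eqref{eq:noises} shows that $v_t=g_t(\hS)\hat h$,
where $g_t(s)=\gamma\sum_{k<t}(1-\gamma s)^k$. By \eqref{eq:geom}, $0\le sg_t(s)\le1$, and
$g_t/\tau$ is a filter for $t\le T$. Since $\hat h=\hS w_*+\eta(w_*)$,
Lemma~\ref{lem:filter}(ii) gives
\[
\|v_t\|\le\|w_*\|+\tau\sqrt{2\rho/\lambda}\;\|\eta(w_*)\|_\lambda,
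\qquad\text{so}\qquad
B^2\le2\sigma^2+\frac{4\tau^2\kappa^2}{\lambda}\,\rho\,\|\eta(w_*)\|_\lambda^2 .
\]
By Lemma~\ref{lem:blocks} and $c=10+5\theta$, we conclude that
$\E[\rho B^2]\le(2c+12c^2\tau^2\theta)\sigma^2\le3c^3\tau^2\sigma^2$.
\end{proof}

The $\xi_t$ are centered and uncorrelated under $\hE$. Lemmas~\ref{lem:noise}
and~\ref{lem:filter}(iii) therefore give
\[
\hE\|\Sigma^{1/2}W\|^2=\frac1{L^2}\sum_{t=0}^{T-1}
\Tr\bigl[\Sigma\,F_t(\hS)\,\hE[\xi_t\otimes\xi_t]\,F_t(\hS)\bigr]
\le\frac{4\tau\cN}{bL}\,\rho B^2 .
\]
Taking the expectation over the data,
\begin{equation}\label{eq:W}
\E\|\Sigma^{1/2}W\|^2\le12\,(c\tau)^3\,\frac{\sigma^2\cN}{bL}.
\end{equation}

\section{Proofs of the Main Results}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Inserting \eqref{eq:V} and \eqref{eq:W} into \eqref{eq:risk} gives \eqref{eq:main}. The
additional hypotheses say that $\tau\le(K+1)/2$ and $\theta\le\kappa^2/c_0$. Finally,
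$s/(s+\lambda)\le(s/\lambda)^\alpha$ implies $\cN\le(\gamma L)^\alpha\Tr[\Sigma^\alpha]$. Using
this in the last term of \eqref{eq:main} gives \eqref{eq:MNR}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Put $p=r+1/2$. If $p\le1$, then \eqref{eq:geom} gives
$R_L(s)\le\min\{1,\lambda/s\}\le(\lambda/s)^p$. If $p>1$, then $L\le KS$ by hypothesis, and
\[
s^pR_L(s)\le s^pe^{-\gamma Ss}\le\Bigl(\frac{p}{\gamma S}\Bigr)^p\le(pK\lambda)^p .
\]
In both cases Assumption~\ref{ass:source} yields
\begin{equation}\label{eq:approx}
\cA(L)\le R^2\sup_{0\le s\le\kappa^2}\bigl(s^pR_L(s)\bigr)^2\lesssim(\gamma L)^{-(2r+1)} .
\end{equation}
Also $\|w_*\|\le\kappa^{2r}R$, and $\theta\le\kappa^2C_\nu(\gamma L)^{1+\nu}/n\lesssim1$ because
$r\ge0$. Since $bL\gtrsim n$, the right-hand side of \eqref{eq:main} is at most a constant times
$(\gamma L)^{-(2r+1)}+(\gamma L)^\nu/n$. Both terms have the stated order.
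\end{proof}

\begin{remark}[The detailed form of the theorem]\label{rem:long}
Theorem~3 of \cite{MNR19} is stated under Assumptions~\ref{ass:bounded} and~\ref{ass:source}
and the conditions on $S,T$ in Corollary~\ref{cor:rates}, with no explicit condition on $n$. Up
to a constant depending on $\kappa,M,r,R,K$, it bounds the expected excess risk by
\[
(\gamma L)^{-(2r+1)}+\frac{\cN}{n}+\frac{\gamma^\alpha\Tr[\Sigma^\alpha]}{bL^{1-\alpha}}
+\frac{\gamma L}{n^2}+\frac{(\gamma L)^{-2r}}{n}+\frac1n+\gamma^2L^5\delta_n ,
\]
where $\delta_n=2\exp\bigl(-a\sqrt{n/(\gamma T\cN(1/\gamma T))}\bigr)$ for a constant
$0<a\le1/(8\kappa)$. If $\theta\le1$, then \eqref{eq:MNR} and \eqref{eq:approx} give this bound
with the first three terms alone. If $\theta>1$, then
$\gamma T\cN(1/\gamma T)\ge\gamma L\cN>n/\kappa^2$, so $\delta_n\ge1$ and a crude estimate
suffices. Each step of SGD or population GD applies a contraction and adds a vector of norm at
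most $\gamma\kappa M$. Hence $\|w_t\|,\|u_t\|\le\gamma T\kappa M$ for $t\le T$, and the excess
risk is at most
\[
2\cA(L)+8\kappa^4M^2\gamma^2T^2\lesssim(\gamma L)^{-(2r+1)}+\gamma^2L^5\delta_n .
\]
\end{remark}

\end{document}
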